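# Horizon-free Robustness of Equilibria in Concurrent Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval concurrent stochastic games model multi-agent systems whose transition probabilities are known only approximately. A robust equilibrium must withstand every resolution of this uncertainty, and it may fail to exist. We study how much is lost by insisting on robustness. We consider games with $n$ players, $k$ states, observed actions and parity objectives, in which an adversary may change each probability by a factor between $e^{-\delta}$ and $e^{\delta}$ in every round.

We prove that every correlated equilibrium of the nominal game, with arbitrary memory, can be replaced by a robust approximate one whose payoffs and incentives differ by $O(kn^{1/4}\sqrt{\delta})$. The bound does not depend on the duration of play. The square root is optimal, already for three players and one uncertain coin, even though zero-sum values vary only linearly in $\delta$.

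For Nash equilibria with a public coin, the same bound holds in turn-based games. In concurrent games we achieve loss $\alpha$ whenever $\delta\le\exp(-\mathrm{poly}(n,k,1/\alpha))$. Without a public coin, we achieve loss $\alpha$ for a width that depends on the game.

## 1 Introduction

Controllers for autonomous agents are usually synthesised from models whose probabilities have been estimated. When the agents have their own objectives, the controller is an equilibrium of a *concurrent stochastic game* (CSG). An estimation error can then change the agents' payoffs, and it can give one of them a reason to deviate.

He and Parker [10] introduced *interval CSGs* (ICSGs) to reason about such errors. Their solution concept for nonzero-sum games is the *robust $\varepsilon$-Nash equilibrium* ($\varepsilon$-RNE), a profile that is an $\varepsilon$-equilibrium for every transition function allowed by the intervals. They show that robust equilibria need not exist, and they examine experimentally how computed values change as the intervals widen. This leaves a basic question. If the intervals have relative width $\delta$, which equilibria of the nominal model can be recovered robustly, and with what error?

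An error proportional to $\delta$ times the duration of play is easy to obtain, but it says nothing about long or non-terminating executions. In zero-sum games the duration is irrelevant: with $k$ states, the value moves by $O(k\delta)$ [4,16]. Equilibria behave differently, because they use memory to share payoffs and sustain cooperation. If a prize goes to the player favoured by the majority of $T$ coin tosses, a bias of order $T^{-1/2}$ changes the payoffs by a constant. Such an equilibrium has to be redesigned, and the redesign must preserve its incentives.

**Contributions and challenges.** We show that this redesign is always possible, for any number $n$ of players with parity objectives and without a stopping assumption. The perturbations must preserve the transition graph, but they may be chosen adaptively.

- With a mediator, the loss is at most $5kn^{1/4}\sqrt\delta$ (Theorem 1). In turn-based games a public coin replaces the mediator.
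- For Nash equilibria of concurrent games with a public coin, the loss tends to zero with $\delta$ at a rate depending only on $n$ and $k$. Without the coin it tends to zero for each fixed game (Theorem 2).
- A loss of order $\sqrt\delta$, in either social welfare or incentives, is unavoidable in a three-player game with 15 states (Theorem 3).

The main challenge is to make a profile forget most of what nature has done while remembering what the players have been promised. We do this by repeatedly *resampling* the history among histories that carry similar promises. Without a mediator there is a further difficulty, since players can cheat undetectably on their mixed actions. We show that resampling at a suitably chosen scale creates almost no such opportunities.

**Related work.** The closest results are the zero-sum continuity theorems of Solan [16] and Chatterjee [4], which rest on the Markov chain formulae of Freidlin and Wentzell [9]. Their proofs pass through memoryless optimal strategies in discounted games, so they do not apply to equilibria with memory. Horizon-dependent bounds are standard in reinforcement learning [12]. Robust equilibria of one-shot games are studied in [1], and robust CSGs are used for learning equilibria in [11]. Neyman [14] relates robust equilibria of games with stage payoffs to uniform equilibrium payoffs. We know of no earlier horizon-free perturbation bound for general equilibria with memory.

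We reuse four known ideas: occupation measures [6], parity objectives as iterated limits of discounted ones [4,5], mediators that punish disobedience [13,17], and the identification of deviators by Alon et al. [2].

## 2 Preliminaries

### 2.1 Concurrent Stochastic Games

**Definition 1 (CSG).** A CSG has players $1,\dots,n$, a set $S$ of $k$ states, an initial state $\bar s$, and finite non-empty action sets $A_i(s)$. For each state $s$ and joint action $a\in A(s)=\prod_iA_i(s)$, it has a distribution $P_{sa}$ on $S$. It is *turn-based* if at most one player has a choice in each state.

Each player assigns an integer priority to each state. Her *parity objective* $X_i$ is 1 if the largest priority seen infinitely often is even, and 0 otherwise. We write $X(C)$ for the payoff vector when $C$ is the set of states visited infinitely often. Reachability of absorbing targets is a special case. Other $\omega$-regular objectives are handled by a product with deterministic automata, which increases $k$.

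**Definition 2 (Profiles).** A *mediated profile* specifies two things for each public history: a public lottery with finitely many outcomes $z$, and, for each $z$, a distribution $x$ on joint actions. A joint action $a$ is drawn from $x$, and player $i$ is privately recommended $a_i$. The players then act. The lottery outcome, recommendations, actions and next state are appended to the public history.

The profile is *public-coin* if every $x$ is a product distribution and nothing depends on past recommendations, as opposed to past actions. The players can then draw their own actions, and we omit recommendations from histories. A public-coin profile without lotteries is *plain*.

Plain profiles are the usual tuples of strategies. A *deviation* of player $i$ is any rule for choosing her actions from what she observes, while the others obey.

### 2.2 Transition Uncertainty

For $\delta>0$, let $\mathcal P^\delta_{sa}$ be the set of distributions $Q$ with $e^{-\delta}P_{sa}\le Q\le e^{\delta}P_{sa}$. A *$\delta$-nature* $\nu$ selects an element of $\mathcal P^\delta_{sa}$ in every round. It may use the whole history, including the current lottery, recommendations and actions. We write $P$ for the nominal nature.

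An ICSG [10] gives lower and upper bounds $\check P,\hat P$ with the same support. It has *width* $\delta$ if $\hat P\le e^\delta\check P$. Taking any of its transition functions as $P$, every static or dynamic resolution of the ICSG is a $\delta$-nature.

We write $u_i(\sigma,\nu)$ for the expectation of $X_i$ when everyone obeys $\sigma$. We write $\bar u_i^\delta(\sigma)$ for the supremum of this expectation over all deviations of $i$ and all $\delta$-natures. Thus $\bar u^0_i(\sigma)$ is the nominal best-response value.

**Lemma 1 (Perturbed Markov chains).** *Consider a finite absorbing Markov chain with $m$ transient states. Suppose that another process on the same states has, given any past, transition probabilities within a factor $e^{\pm\delta}$ of the chain's. Then its absorption probabilities and expected numbers of visits to transient states are within a factor $e^{\pm2m\delta}$ of the chain's.*

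*Proof.* Choosing the transition probabilities is a transient Markov decision process (MDP) with polytopic action sets, so the extremes are attained by Markov chains. For a Markov chain, each quantity is a ratio of polynomials in the transition probabilities, with non-negative coefficients and degree at most $m$ [9,15]. ∎

## 3 Robust Copies of Profiles

**Definition 3 (Robust equilibrium).** A profile is an *$\varepsilon$-equilibrium under $\nu$* if no deviation gains more than $\varepsilon$ under $\nu$. It is a *robust* $\varepsilon$-equilibrium if this holds for every admissible $\nu$.

Mediated equilibria are extensive-form correlated equilibria, and plain ones are Nash equilibria. An $\varepsilon$-RNE in the sense of [10] is a plain profile with this property from every initial state. Our results apply to each initial state separately. We do not require punishments to be credible after every history.

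**Definition 4 (Robust copy).** A profile $\sigma'$ is an *$(\alpha,\delta)$-copy* of $\sigma$ if, for all players $i$ and all $\delta$-natures $\nu$,
$$|u_i(\sigma',\nu)-u_i(\sigma,P)|\le\alpha\qquad\text{and}\qquad \bar u_i^\delta(\sigma')\le\bar u_i^0(\sigma)+\alpha .$$

A copy of a nominal $\varepsilon$-equilibrium is a robust $(\varepsilon+2\alpha)$-equilibrium. Its worst-case social welfare $\sum_i u_i$ is at most $n\alpha$ below the original welfare.

**Theorem 1 (Square-root bound).** *Every profile has a mediated $(5kn^{1/4}\sqrt\delta,\ \delta)$-copy. In a turn-based game the copy can be chosen public-coin.*

**Theorem 2 (Copies without a mediator).** *Let $0<\alpha<1$.*

1. *There is an absolute constant $c$ such that, if $\delta\le\exp(-c(nk/\alpha)^{11})$, every public-coin profile has a public-coin $(\alpha,\delta)$-copy.*
2. *For every CSG there is $\delta>0$ such that every plain profile has a plain $(\alpha,\delta)$-copy.*

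**Theorem 3 (Optimality of the square root).** *For every $0<\delta\le10^{-3}$ there is a three-player CSG with 15 states and reachability objectives, in which play is absorbed almost surely under every profile, such that:*

1. *the nominal game has a plain, exact, subgame-perfect equilibrium, with some welfare $w$;*
2. *for some static $\delta$-nature $P'$ that differs from $P$ at one state, no mediated profile is a $10^{-5}\sqrt\delta$-equilibrium with welfare at least $w-10^{-5}\sqrt\delta$ under both $P$ and $P'$.*

Existence results now transfer from CSGs to ICSGs. For every $\varepsilon>0$, finite stochastic games with bounded Borel payoffs have mediated $\varepsilon$-equilibria ([13], [8, Theorem 4.7]). With two players and shift-invariant payoffs, such as parity objectives, they have plain ones [7].

**Corollary 1 (Existence).** *Every ICSG of width $\delta>0$ has a robust mediated $11kn^{1/4}\sqrt\delta$-equilibrium. For every two-player CSG and every $\varepsilon>0$, all sufficiently narrow ICSGs containing it have an $\varepsilon$-RNE.*

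The second statement extends to any number of players given the existence theorem for $\varepsilon$-equilibria in the recent preprint [3].

## 4 Resampling a Profile

Fix one of the three classes of profiles, a profile $\sigma$ in that class, and a tolerance $\gamma\in(0,1)$. Assume $4k\delta\le1$.

**Punishments.** Let $v_i^\delta(s)$ be the infimum of $\bar u_i^\delta$ over the profiles of the class, starting from $s$. Put $v_i=v_i^0$.

**Lemma 2 (Robust punishment).** $v_i^\delta\le e^{2k\delta}v_i$.

*Proof (Sketch).* Both sides are iterated limits of discounted values, to which Lemma 1 applies. This follows [4], but must also cover punishers who cannot correlate. Full proof in Appendix A.1.

So the others can hold player $i$ to $v_i(s)+3k\delta+\gamma$ from $s$, against every $\delta$-nature. We call this *punishing* her. Define
$$D_i(s,x,a_i)=\max_{a_i'}\sum_{a_{-i}}x(a_{-i}\mid a_i)\sum_{s'}P_{s(a_i',a_{-i})}(s')\,v_i(s').$$
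A player who is recommended $a_i$, plays any action, and is punished from the next round expects at most
$$D_i(s,x,a_i)+5k\delta+\gamma. \tag{1}$$

**Promises.** From now on, a *history* $h$ is a public history of positive probability $\mu(h)$ when everyone obeys $\sigma$ under $P$. Its last state is $s_h$, and $h'$ denotes its extension by one round.

**Lemma 3 (Promise martingale).** *There is a martingale $M(h)\in[0,1]^n$ with $M_i(\bar s)=\bar u_i^0(\sigma)$ such that:*

- *(M1) $M_i(h)\ge v_i(s_h)$ and $M_i(h)\ge\mathbb E[X_i\mid h]$;*
- *(M2) $\mathbb E[M_i(h')\mid h,z,a_i]\ge D_i(s_h,x,a_i)$;*
- *(M3) for the public-coin and plain classes, $\mathbb E[M_i(h')\mid h,z,a_i]$ does not depend on $a_i$.*

*Proof.* Let $Z_i(h)$ be the nominal best-response value after $h$, and let $Z_i(h,z,a_i)$ be its value after also observing $z$ and $a_i$. Then $Z_i$ satisfies (M1), and
$$Z_i(h)\ge\mathbb E[Z_i(h,z,a_i)\mid h],\qquad Z_i(h,z,a_i)\ge\max\{\mathbb E[Z_i(h')\mid h,z,a_i],\ D_i(s_h,x,a_i)\}.$$
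A random variable $Y\in[0,1]$ can be raised to have any mean in $[\mathbb EY,1]$, by replacing it with $Y+t(1-Y)$ for a suitable $t\in[0,1]$.

Given $M_i(h)\ge Z_i(h)$, raise $Z_i(h,z,a_i)$ to a variable $M_i(h,z,a_i)$ with mean $M_i(h)$. Then raise $Z_i(h')$ to a variable $M_i(h')$ with conditional mean $M_i(h,z,a_i)$. Without a mediator, $Z_i(h,z,a_i)$ does not depend on $a_i$, which gives (M3). ∎

**Tails.** Once the promises have almost converged, the profile can be replaced by one that only counts visits to states.

**Definition 5 (Settled history).** A history $h$ is *settled on* a set $C\ni s_h$ if, for each $s\in C$, there are a non-empty set $E(s)\subseteq A(s)$ and a sequence $x^s_1,x^s_2,\dots$ of distributions used by $\sigma$ at $s$, such that:

- (T1) the actions in the sets $E(s)$ lead only to $C$ and make $C$ strongly connected, and $\sum_lx_l^s(a)=\infty$ for all $a\in E(s)$;
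- (T2) $X_i(C)\le M_i(h)+\gamma$ and $v_i(s)\le M_i(h)+\gamma$ for all $i$ and $s\in C$;
- (T3) $\sum_{s,l}x_l^s(\text{bad actions})\le\gamma$, where $a$ is *bad* for $x^s_l$ if $a\notin E(s)$ or $D_i(s,x^s_l,a_i)>M_i(h)+\gamma$ for some $i$.

The *tail* of $h$ plays $x_l^s$ at the $l$-th visit to $s$, and plays arbitrarily after a bad action. Under any $\delta$-nature, a bad action is drawn with probability at most $\gamma$. Otherwise, by (T1), the set of states visited infinitely often is almost surely $C$.

**Lemma 4 (Settling).** *There are $T\ge1$ and sets $C(h)$ such that, with probability at least $1-\gamma$, the history $h$ after $T$ rounds is settled on $C(h)$, and $C(h)$ is the set of states visited infinitely often.*

*Proof (Sketch).* The distributions used along a typical play provide the sequences. Full proof in Appendix A.2.

We now work in the finite tree of histories with at most $T$ rounds. A leaf $h$ is *good* if it is settled on $C(h)$. We have no bound on $T$, and resampling removes the dependence on it.

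**Definition 6 (Segmentation).** A *segmentation* marks some histories as *roots*, each either *hard* or *soft*. The initial history and all leaves are hard roots.

For a non-leaf root $r$, the *block* $B_r$ consists of the histories whose last strictly earlier root is $r$. The roots in $B_r$ are its *exits*. A *class* consists of all members of one block that end in a given state and are not hard roots.

The segmentation has *lag* $\rho$ if $|M_i(h)-M_i(r)|\le\rho$ for all $i$ and all $h$ in the classes of $B_r$. Its *size* is $\Lambda=\sum_{r\text{ non-leaf root}}\mu(r)$.

**The resampled profile.** The profile $\sigma^\circ$ maintains a *virtual history* ending in the current state. Each round has two steps.

1. If the virtual history is not a hard root, a public lottery replaces it by a member of its class, drawn with probability proportional to $\mu$.
2. One round of $\sigma$ is played from the resulting history, and its outcome is appended.

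At a good leaf, $\sigma^\circ$ switches to the tail. At any other leaf it continues arbitrarily.

Let $W(h)$ be the nominal expectation of $M(\text{leaf})$ when the virtual history before step 1 is $h$. It is constant on classes.

**Lemma 5 (Resampling).**

1. *Under $P$, the expected number of rounds played from a non-leaf $h$ is $\mu(h)$, and the leaf has law $\mu$. Also, $W=M$ on hard roots.*
2. *Under any $\delta$-nature, the law of the leaf is within $2k\delta\sqrt\Lambda$ of $\mu$ in total variation. If $h$ has $p$ roots among its prefixes, itself included, the expected number of rounds played from $h$ is at most $e^{4k\delta p}\mu(h)$.*
3. *$|W_i(h)-M_i(h)|\le2k\rho$ for all $i$ and $h$.*

*Proof.* (1) From a root $r$ until the next root is adopted, the process is an absorbing Markov chain. Its transient states are $r$ and the at most $k$ classes of $B_r$. It is absorbed when a hard exit is reached or a soft exit is drawn.

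The numbers $\mu(c)/\mu(r)$ solve the equations for the expected visits to the classes $c$. Hence an exit $r'$ is adopted with probability $\mu(r')/\mu(r)$. The claims follow by induction over roots and the martingale property of $M$.

(2) Since $k+1\le2k$, Lemma 1 shows that nature changes these exit probabilities and expected visits by a factor $e^{\pm4k\delta}$. This gives the bound on rounds.

By Hoeffding's lemma, two laws whose log-ratio is bounded by $4k\delta$ in absolute value have relative entropy at most $(4k\delta)^2/2$. By the chain rule, the nominal law of the root sequence has relative entropy at most $8k^2\delta^2\Lambda$ with respect to the perturbed law. Pinsker's inequality gives the claim.

(3) Fix $i$ and $r$. On $B_r$, put $y=M_i-M_i(r)$ and $f=W_i-M_i(r)$. For a union $U$ of classes of $B_r$, define:

- $\mathit{In}$: the members of $U$ whose parent is not in $U$;
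- $\mathit{Out}$: the members of the other classes of $B_r$ whose parent is in $U$;
- $\mathit{Ex}$: the soft exits in $U$ and the hard exits whose parent is in $U$.

Writing $\mu[g;H]=\sum_{h\in H}\mu(h)g(h)$, we have
$$\begin{aligned}\mu(\mathit{In})&=\mu(\mathit{Out})+\mu(\mathit{Ex}),\\ \mu[y;\mathit{In}]&=\mu[y;\mathit{Out}]+\mu[y;\mathit{Ex}],\\ \mu[f;\mathit{In}]&=\mu[f;\mathit{Out}]+\mu[y;\mathit{Ex}].\end{aligned}\tag{2}$$
The first two identities are optional stopping in the tree. For the third, each class $c$ satisfies
$$\mu[f;c]=\mu[y;\text{soft exits in }c]+\mu[f;\text{children of non-roots in }c].$$
Sum this over $c\subseteq U$ and cancel the children that lie in $U$.

Now let $\ell\ge-\rho$, and let $U$ be the union of the classes with $f>\ell$. Suppose $U\neq\emptyset$, and let $\ell'$ be the least value of $f$ on $U$. By (2),
$$(\ell'-\rho)\,\mu(\mathit{In})\le\mu[f-y;\mathit{In}]=\mu[f-y;\mathit{Out}]\le(\ell+\rho)\,\mu(\mathit{In}).$$
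Since $\mu(\mathit{In})>0$, we get $\ell'\le\ell+2\rho$. Start from $\ell=-\rho$ and repeat at most $k$ times. With the symmetric argument, this gives $|f|\le(2k-1)\rho$ on every class, and hence $|f-y|\le2k\rho$. ∎

Lemma 4, Lemma 5(2) and the behaviour of tails imply that, for every $\delta$-nature $\nu$,
$$|u_i(\sigma^\circ,\nu)-u_i(\sigma,P)|\le2k\delta\sqrt\Lambda+2\gamma. \tag{3}$$

## 5 Correlated Equilibria

*Proof of Theorem 1.* Regard $\sigma$ as a mediated profile. We may assume $5kn^{1/4}\sqrt\delta<1$, since otherwise the claim is trivial. Put $\eta=n^{1/4}\sqrt\delta$.

**The segmentation.** Going down the tree, make $h$ a root if it is a leaf or if $|M(h)-M(r)|>\eta$. Here $r$ is the previous root and $|\cdot|$ is the Euclidean norm. All roots are hard, and the lag is $\eta$. The total variance of $M$ is at most $n/4$, so $\Lambda\le1+n/(4\eta^2)$. Therefore
$$2k\delta\sqrt\Lambda\le2k\delta+k\eta. \tag{4}$$

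Let $\sigma'$ follow $\sigma^\circ$ until some player disobeys, and punish her from then on. By (3) and (4), the obedient payoffs are as required when $\gamma$ is small.

**Deviations.** Fix a $\delta$-nature $\nu$ and a deviation of player $i$, which we may take to be deterministic. Let $t^*$ be the first round in which she would disobey. Compare her deviation with obedient play under the nature $\nu'$ that follows $\nu$ before round $t^*$ and follows $P$ from round $t^*$ on. This is a $\delta$-nature, and the two processes agree up to the recommendations of round $t^*$.

Let $\psi$ equal $M_i$ on good leaves and 1 on other leaves. There are three cases.

- *She disobeys before a leaf is reached.* By (1), (M2) and Lemma 5(3), her conditional payoff is at most
$$\mathbb E[W_i(h')\mid h,z,a_i]+2k\eta+5k\delta+\gamma .$$
The first term is at most the conditional expectation of $\psi$ under $\nu'$.
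- *A leaf that is not good is reached first.* Her payoff is at most $1=\psi$.
- *A good leaf is reached first.* If she never disobeys and no bad action is drawn, (T2) bounds her payoff by $\psi+\gamma$. If she disobeys with no earlier bad action and with $D_i\le\psi+\gamma$, then (1) applies. All other possibilities require a bad action, so they have probability at most $\gamma$. Her conditional payoff is thus at most $\psi+5k\delta+3\gamma$.

By Lemma 5(2), the expectation of $\psi$ under $\nu'$ is at most $\bar u_i^0(\sigma)+\gamma+2k\delta\sqrt\Lambda$. With (4), this gives
$$\bar u_i^\delta(\sigma')\le\bar u_i^0(\sigma)+3k\eta+7k\delta+4\gamma .$$
Since $\sqrt\delta<1/5$, we have $7k\delta\le1.4k\eta$. The error is below $5k\eta$ for small $\gamma$.

In a turn-based game, the recommendation can be drawn as part of the public lottery. This gives no new information to the only player who has a choice. ∎

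## 6 Nash Equilibria

Now let $\sigma$ be public-coin or plain. A player can shift probability among the actions in her support without being noticed. By (M3) this does not affect $M_i$, but it may affect $W_i$, and small gains could accumulate.

To measure these gains, consider functions $g$ on non-initial histories, with
$$\|g\|^2=\sum_{h'}\mu(h')g(h')^2,\qquad \Pi_ig=\mathbb E[g\mid h,z,a_i]-\mathbb E[g\mid h,z].$$
The operator $\Pi_i$ is an orthogonal projection. It at most doubles the supremum norm, and it annihilates functions of the parent $h$. Property (M3) says that $\Pi_iM_i=0$.

**Lemma 6 (Choice of scale).** *For $0<\theta\le1/4$ and $K=\lceil k^2n/\theta^2\rceil$, there is a segmentation with*
$$\rho\le2\theta^2,\qquad\Lambda\le n\theta^{-4K},\qquad\|\Pi_iW_i\|^2\le1600k^4n\theta\quad\text{for all }i.$$

*Proof (Sketch).* At a scale $\eta$, large jumps of $M$ become hard roots. Blocks that end through many small steps end at soft roots, so the public lottery decides when they end. A player can then gain appreciably only from jumps of size about $\eta$, or from transitions that occur about once per block. Neither can be significant at many scales. Full proof in Appendix B.2.

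**Lemma 7 (Enforcement).** *Let $0<\kappa<1$ and $\gamma=\kappa^3/n^3$. Suppose a segmentation satisfies*
$$2k\rho\le\kappa,\qquad\|\Pi_iW_i\|^2\le\kappa\gamma\quad\text{for all }i,\qquad\delta\le\gamma/(8k^2\Lambda).$$
*Then $\sigma$ has a $(25\kappa,\delta)$-copy that follows $\sigma^\circ$ until a public test fails, and then punishes one player.*

*Proof (Sketch).* The test tracks each player's accumulated influence on $W_i$, and the accumulated exposure to nature. It rarely fails under obedience. When it fails, a likelihood argument identifies the deviator. Full proof in Appendix B.3.

*Proof of Theorem 2.* (1) Take $\kappa=\alpha/25$ and $\theta=\kappa^4/(1600k^4n^4)$. Lemmas 6 and 7 give the copy whenever $\delta\le\gamma\theta^{4K}/(8k^2n)$. The logarithm of the inverse of this threshold is
$$O\big(k^{10}n^9\alpha^{-8}\log(2nk/\alpha)\big)=O\big((nk/\alpha)^{11}\big).$$

(2) For a plain $\sigma$, make every history a hard root. No lottery is then needed, and $W=M$, $\rho=0$ and $\Lambda=T$. Lemma 7 gives a plain $(\alpha/2,\delta_\sigma)$-copy for some $\delta_\sigma>0$.

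The vectors $(u(\sigma,P),\bar u^0(\sigma))$ lie in $[0,1]^{2n}$. So finitely many plain profiles approximate all of them within $\alpha/2$ in every coordinate. Take the least of their widths. ∎

## 7 A Matching Lower Bound

We prove Theorem 3. Put $q=\delta$ and $\beta=1/100$. We describe each outcome by a payoff vector $U\in[-2,2]^3$. It is implemented by a lottery over eight absorbing states, in which player $i$ reaches her target with probability $(U_i+2)/4$. Player 3 makes no choices.

**The game.** First, players 1 and 2 may each opt out. If either does, the payoffs are $(o,o,0)$, where $o$ is fixed below. Otherwise play proceeds in stages $t=0,1,\dots$

1. A coin selects a player $i\in\{1,2\}$. We write $\xi_t=1$ if $i=1$, and $\xi_t=-1$ otherwise. The coin is fair under $P$.
2. Player $i$ chooses whether to *grab*. Simultaneously, the other chooses an investment $I_t\in\{0,1\}$.
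3. A grab ends the game with payoff $2I_t-1$ for player $i$ and 0 for the others.
4. Otherwise, with probability $1-q$, the next stage begins. With probability $q$ the game ends as follows. Player $i$ pays $\beta I_t$, and player 3 receives $I_t$. Players 1 and 2 each name one of the two as winner, and if they agree the winner receives 1.

This uses an entry state, a coin state, two decision states, three naming states and the eight absorbing states. Under $P'$ the coin selects player 1 with probability $(1+q/2)/2$.

Let $\mathcal A_t$ be the event that stage $t$ is reached. Put $Y=\sum_t\mathbf 1_{\mathcal A_t}\xi_t$ and $U_\pm=U_1\pm U_2$. Expectations refer to $P$ unless stated otherwise.

**The nominal equilibrium.** Nobody opts out or grabs. Both players name the player selected more often, with ties resolved by $\xi_0$. In stage $t$ the investment probability is
$$\tfrac12\big(1+\mathbb E[U_i\mid\xi_0,\dots,\xi_t]\big),$$
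where $i$ is the selected player. The right-hand side lies in $[0,1]$ and is a $\beta/2$-contraction in the investment probabilities. So these equations have a unique solution, which is symmetric in the two players.

Let $b^*$ be the resulting value of $\mathbb EU_3$, and set $o=(1-\beta b^*)/2=\mathbb EU_1=\mathbb EU_2$.

The selected player is indifferent about grabbing. The investment does not affect the investor's payoff. Both players are indifferent about opting out, and neither gains by disagreeing. By the one-shot deviation principle, the profile is subgame-perfect. Its welfare is $1+(1-\beta)b^*$.

**Welfare requires dependence on the coin.** Consider any mediated $\varepsilon$-equilibrium under $P$. Put
$$b_t=\mathbb E[\mathbf 1_{\mathcal A_t}U_3],\qquad d_t=\mathbb E[\mathbf 1_{\mathcal A_t}\xi_tU_-].$$
Each of players 1 and 2 could grab in stage $t$ if selected. Adding the two resulting inequalities gives
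$$\mathbb E[\mathbf 1_{\mathcal A_t}(2I_t-1)]\le\tfrac12\mathbb E[\mathbf 1_{\mathcal A_t}U_+]+\tfrac12d_t+2\varepsilon .$$
Every outcome satisfies $U_+\le1-\beta U_3$. Also $\Pr(\mathcal A_t)\le(1-q)^t$ and $b_t-b_{t+1}\le q\,\mathbb E[\mathbf 1_{\mathcal A_t}I_t]$. Hence
$$(1+\beta q/4)\,b_t-b_{t+1}\le\tfrac34q(1-q)^t+\tfrac14qd_t+q\varepsilon .$$
Let $\lambda=(1+\beta q/4)^{-1}$ and $F=\frac34q\sum_t\lambda^{t+1}(1-q)^t$. Multiplying by $\lambda^{t+1}$ and summing gives
$$\mathbb EU_3\le F+\frac q4\sum_t\lambda^{t+1}d_t+400\varepsilon. \tag{5}$$
For the nominal equilibrium, every step is an equality with $\varepsilon=0$.

The variables $\mathbf 1_{\mathcal A_t}\xi_t$ are orthogonal, $|U_-|\le2$, and $1-\lambda^{t+1}\le(t+1)\beta q/4$. By Cauchy–Schwarz,
$$\Big|\sum_t\lambda^{t+1}d_t-\mathbb E[YU_-]\Big|\le\frac{\beta q}2\Big(\sum_t(t+1)^2(1-q)^t\Big)^{1/2}\le\frac\beta{\sqrt q}. \tag{6}$$

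In the nominal equilibrium, $YU_-\ge(1-\beta)|Y|$. The number of stages is independent of the coins, and it is at least $1/(2q)$ with probability at least $1/2$. A sum of $m$ fair signs has expected absolute value at least $\sqrt{m/3}$, by the fourth-moment bound. So $\mathbb E[YU_-]\ge1/(5\sqrt q)$, and
$$b^*\ge F+\frac{\sqrt q}{20}-\frac{\sqrt q}{400}. \tag{7}$$

**Robustness forbids this dependence.** Suppose that, under both $P$ and $P'$, a profile is an $\varepsilon$-equilibrium with welfare at least $1+(1-\beta)b^*-\varepsilon$.

Under either nature, $U_+\le1-\beta U_3$ gives $\mathbb EU_3\ge b^*-2\varepsilon$, and then $\mathbb EU_+\le2o+\varepsilon$. The option of leaving gives $\mathbb EU_i\ge o-\varepsilon$ for $i=1,2$. Therefore $|\mathbb EU_-|\le3\varepsilon$ under both natures.

Let $L_t=\prod_{j<t}(1+q\xi_j/2)$, and let $L$ be the product over all stages played. Then $L$ is the density of play under $P'$ with respect to $P$, and
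$$L-1-\tfrac q2Y=\tfrac q2\sum_t\mathbf 1_{\mathcal A_t}\xi_t(L_t-1).$$
The summands are orthogonal. The event $\mathcal A_t$ requires $t$ continuation lotteries to succeed, and these are independent of the coins. So the sum has second moment at most
$$\sum_t(1-q)^t\big((1+q^2/4)^t-1\big)\le\frac1{q-q^2/4}-\frac1q\le1 .$$
Since $|\mathbb E[(L-1)U_-]|\le6\varepsilon$, we obtain $\frac q2\mathbb E[YU_-]\le6\varepsilon+q$.

Substituting into (5) and (6) gives
$$b^*-2\varepsilon\le F+403\varepsilon+\frac q2+\frac{\sqrt q}{400}.$$
With (7), this yields $405\varepsilon\ge0.045\sqrt q-q/2\ge0.029\sqrt q$. Dividing payoffs by 4 proves Theorem 3. ∎

## 8 Conclusion

Equilibria of concurrent stochastic games with parity objectives can be made robust to small graph-preserving perturbations, however long the play and however much memory they use. For correlated equilibria, the worst-case cost is $\Theta(\sqrt\delta)$ for fixed $n\ge3$ and $k\ge15$.

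For Nash equilibria of concurrent games with a public coin, our upper bound is only a negative power of $\log(1/\delta)$, and the true rate remains open. We also leave open whether a uniform bound holds without the coin, and whether the copies can be made subgame-perfect after every history. Our proofs establish existence. Turning resampling into an efficient synthesis procedure is a natural next step.

## Appendix A: Proofs for Resampling

### A.1 Proof of Lemma 2

Order the states $s_1,\dots,s_k$ by non-increasing priority for player $i$. Let $w_j=1$ if $s_j$ has even priority, and $w_j=0$ otherwise. For $\lambda\in[0,1)^k$, modify the game so that each visit to $s_j$ stops play with probability $\lambda_j$ and payoff $w_j$. Let $V^\delta_\lambda$ be the value defined like $v_i^\delta$ in this game.

**Removing one stopping probability.** Suppose $\lambda_1,\dots,\lambda_{j-1}>0$ and the other entries are zero. We claim that $V^\delta_{\lambda+te_j}\to V^\delta_\lambda$ as $t\downarrow0$, for each $\delta\ge0$.

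Let $g_s(y)$ be the value from $s$ when play also ends, with payoff $y$, at the first arrival in $s_j$ after at least one round. This function is non-decreasing and 1-Lipschitz on $[0,1]$. Write $g=g_{s_j}$.

On arrival in $s_j$, the profile can restart near-optimally, and the deviator and nature can respond near-optimally. Hence $V^\delta_\lambda(s)=g_s(V^\delta_\lambda(s_j))$. Likewise, $y_t=V^\delta_{\lambda+te_j}(s_j)$ satisfies
$$y_t=tw_j+(1-t)g(y_t),\qquad V^\delta_{\lambda+te_j}(s)=g_s(y_t)\quad(s\ne s_j).$$

Almost every unstopped play visits $s_1,\dots,s_{j-1}$ only finitely often. If it visits $s_j$ infinitely often, its payoff is therefore $w_j$.

Suppose $w_j=0$, and let $y^*$ be the least fixed point of $g$. In the $l$-th excursion from $s_j$, use a profile that is $\epsilon2^{-l}$-optimal for $g(y^*)$. This holds the deviator to $y^*+\epsilon$. Since $V^\delta_\lambda(s_j)$ is itself a fixed point, it equals $y^*$. The contraction defining $y_t$ preserves $[0,y^*]$, and every limit point of $y_t$ is a fixed point of $g$. Thus $y_t\to y^*$.

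Suppose $w_j=1$, and let $y^*$ be the greatest fixed point. Against any profile, the deviator and nature obtain $y^*-\epsilon$ by responding $\epsilon2^{-l}$-optimally in the $l$-th excursion. So again $V^\delta_\lambda(s_j)=y^*$. The contraction now preserves $[y^*,1]$, so $y_t\to y^*$. This proves the claim.

**The discounted case.** By the claim, it suffices to prove $V^\delta_\lambda\le e^{2k\delta}V_\lambda^0$ when all $\lambda_j>0$. The deviator can ignore her recommendation, so
$$V^0_\lambda(s_j)\ge\lambda_jw_j+(1-\lambda_j)\inf_{x_{-i}}\max_{a_i}\sum_{a_{-i},s'}x_{-i}(a_{-i})P_{s_ja}(s')V^0_\lambda(s'),$$
where $x_{-i}$ ranges over the distributions allowed in the class.

Choose $x_{-i}$ within $\epsilon$ of the infimum at each state, and give player $i$ a constant recommendation. This memoryless profile has nominal best-response value at most $V^0_\lambda+\epsilon/\min_j\lambda_j$.

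Against it, the deviator and nature jointly control a transient MDP, so they have a memoryless optimal policy. Replacing nature's part by $P$ changes the probability of stopping with payoff 1 by a factor at most $e^{2k\delta}$, by Lemma 1. Let $\epsilon\to0$. ∎

### A.2 Proof of Lemma 4

Let $h_t$ be the history after $t$ rounds, and let $x_t$ be the distribution used in the next round. Let $C$ be the set of states visited infinitely often, and let $E(s)$ be the set of joint actions played infinitely often at $s$. The following statements hold almost surely.

- The martingale $M(h_t)$ converges to some $m$. By (M1) and Lévy's zero–one law, $m_i\ge X_i(C)$ and $m_i\ge v_i(s)$ for all $s\in C$.
- By the conditional Borel–Cantelli lemma, the actions in the sets $E(s)$ lead only to $C$, and they make $C$ strongly connected. Moreover, the sum of $x_t(a)$ over the visits to $s$ diverges exactly when $a\in E(s)$.
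- The martingale $M_i$ still converges when the intermediate values $\mathbb E[M_i(h_{t+1})\mid h_t,z,a_i]$ are inserted. By (M2), the event $D_i(s_{h_t},x_t,a_i)>M_i(h_t)+\gamma/2$ therefore occurs finitely often. Its conditional probabilities under $x_t$ are summable, again by conditional Borel–Cantelli.

On such a play, for all large $T$, the distributions $x_t$ with $t\ge T$ show that $h_T$ is settled on $C$. Let $C(h)$ be a most likely value of $C$ given $h$. By Lévy's law, $C(h_T)=C$ for all large $T$, almost surely. A sufficiently large fixed $T$ has the required property. ∎

## Appendix B: Proofs for Nash Equilibria

### B.1 Two Estimates on $W$

Fix a player $i$ and a segmentation. Let $f_r(s)$ be the value of $W_i-M_i(r)$ on the class of $B_r$ ending in $s$, or 0 if that class is empty. For a non-leaf $h$, let $r$ be the last root at or before $h$, and put
$$\phi_i(h)=M_i(r)+f_r(s_h)\in[0,1].$$
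The proof of Lemma 5(3) gives $|f_r|\le2k\rho$ and $|\phi_i(h)-M_i(h)|\le2k\rho$.

Let $F_r(s,s')$ be the total weight $\mu$ of the members of the class of $s'$ whose parent lies in the class of $s$, both classes being in $B_r$. Then
$$F_r(s,s')\,|f_r(s')-f_r(s)|\le\sum_{r'\text{ exit of }B_r}\mu(r')\,|M_i(r')-M_i(r)-f_r(s)|. \tag{8}$$
To see this, put $\ell=f_r(s)$. By (2),
$$\mu[f-\ell;\mathit{In}]+\mu[\ell-f;\mathit{Out}]=\mu[y-\ell;\mathit{Ex}].$$
Let $U$ be the union of the classes with $f>\ell$ if $f_r(s')>\ell$, and of those with $f\ge\ell$ if $f_r(s')<\ell$. All terms on the left are non-negative, and they include the terms counted in (8).

The right-hand side of (8) is at most $\mu(r)$. The children of $r$ have total weight $\mu(r)$, and the hard exits have weight at most $\mu(r)$. Summing over blocks gives
$$\sum_{h'}\mu(h')\,|W_i(h')-\phi_i(h)|\le(k^2+2)\Lambda\le3k^2\Lambda. \tag{9}$$

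### B.2 Proof of Lemma 6

Let $\Delta(h')=M(h')-M(h)$, so that $\sum\mu|\Delta|^2\le n/4$.

**Nested segmentations.** Put $\eta_j=\theta^{2j}$. The roots of level 0 are the initial history and the leaves. Going down the tree, make $h$ a root of level $j\ge1$ if any of the following holds:

- $h$ is a root of level $j-1$;
- $|\Delta(h)|>\eta_j$;
- $|M(h)-M(r)|>\eta_j$, where $r$ is the previous root of level $j$.

A root is hard at level $j$ if it has level 0 or satisfies $|\Delta(h)|>\eta_j$. The lag at level $j$ is $2\eta_j$, and its blocks refine those of lower levels. Let $\Lambda_j$ be its size.

For a block of level $j$, put $e(r)=\sum_{h\in B_r}\mu(h)|\Delta(h)|^2$. By Chebyshev's inequality, its exits that are not of level $j-1$ have weight at most $2e(r)/\eta_j^2$. Thus every set $R$ of non-leaf roots of level $j$ satisfies
$$\mu(R)\le\Lambda_{j-1}+2\eta_j^{-2}\sum_{r\in R}e(r). \tag{10}$$
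By induction, $\Lambda_j\le n/\eta_j^2$.

**Choosing the level.** For a pair of states $(s,s')$, let $J_r\,\mu(r)$ be the weight of the members of $B_r$ whose last round goes from $s$ to $s'$. Call the block *critical* for this pair if $\theta\le J_r\le1/\theta$. Call it *new* if, in addition, it is contained in no critical block of a lower positive level.

For each pair, the new blocks of all levels are disjoint. The intervals $(\theta\eta_j,\eta_j/\theta]$ are also disjoint. Since $(k^2+1)n/4\le K\theta^2$, some level $1\le j\le K$ satisfies
$$\sum_{h:\ \theta\eta_j<|\Delta(h)|\le\eta_j/\theta}\mu(h)|\Delta(h)|^2\ +\sum_{(s,s')}\ \sum_{r\text{ new}}e(r)\ \le\ \theta^2. \tag{11}$$
Use this level and write $\eta=\eta_j$. The bounds on $\rho$ and $\Lambda$ hold.

Fix a pair. By (10) and (11), the roots of its new blocks have weight at most $(n\theta^4+2\theta^2)/\eta^2$. Let $R$ be the set of roots of its other critical blocks. Each lies in a critical block of a lower level, so counting transitions from $s$ to $s'$ gives
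$$\theta\,\mu(R)\le\theta^{-1}\sum_{l<j}\Lambda_l\le\frac{2n}{\theta\,\eta_{j-1}^2}.$$
Together, these bounds give
$$\eta^2\sum_{r\text{ critical}}\mu(r)\le5n\theta^2. \tag{12}$$

**Bounding $\Pi_iW_i$.** On leaves, $\Pi_iW_i=\Pi_iM_i=0$. We therefore restrict all functions to non-leaves, which commutes with $\Pi_i$. Let $H=\{|\Delta|>\eta\}$. Then $W_i(h')-\phi_i(h)=g_1+g_2+g_3$, where
$$g_1=\Delta_i\mathbf 1_H,\qquad g_2=(M_i(h)-\phi_i(h))\mathbf 1_H,\qquad g_3=(f_r(s_{h'})-f_r(s_h))(1-\mathbf 1_H).$$

*The term $g_1$.* Write $\Delta_i=\Delta^++\Delta^\circ+\Delta^-$, according to whether $|\Delta|$ lies above, inside or below $(\theta\eta,\eta/\theta]$. We have
$$\|\Delta^+\|\le1,\qquad\|\Delta^\circ\|\le\theta,\qquad\sum\mu|\Delta^+|\le n\theta/\eta,\qquad|\Pi_i\Delta^-|\le2\theta\eta.$$
Since $\Pi_i\Delta_i=0$,
$$\|\Pi_i\Delta^+\|^2=-\langle\Delta^+,\Pi_i\Delta^\circ\rangle-\langle\Delta^+,\Pi_i\Delta^-\rangle\le\theta+2n\theta^2 .$$
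As $\|g_1-\Delta^+\|\le\theta$, it follows that $\|\Pi_ig_1\|^2\le5n\theta$.

*The term $g_2$.* By (11), $\eta^2\mu(H)\le\theta^2+n\theta^2$. Since $|g_2|\le4k\eta$, we get $\|g_2\|^2\le8k^2n\theta$.

*The term $g_3$.* A pair $(s,s')$ contributes at most $\sum_r\mu(r)J_r\partial_r^2$ to $\|g_3\|^2$, where $\partial_r=|f_r(s')-f_r(s)|\le8k\eta$.

- Blocks with $J_r<\theta$ contribute at most $64k^2n\theta$.
- Critical blocks contribute at most $320k^2n\theta$, by (12).
- If $J_r>1/\theta$, then $F_r(s,s')\ge(J_r-2)\mu(r)\ge J_r\mu(r)/2$. By (8) and Cauchy–Schwarz,
$$\mu(r)J_r\partial_r^2\le8\theta\Big(\sum_{r'\text{ exit}}\mu(r')(M_i(r')-M_i(r))^2+16k^2\eta^2\mu(r)\Big).$$
These blocks contribute at most $8\theta(1+16k^2n)\le136k^2n\theta$.

Summing over pairs gives $\|g_3\|^2\le520k^4n\theta$. Finally,
$$\|\Pi_iW_i\|^2\le3(5+8+520)k^4n\theta\le1600k^4n\theta.\qquad∎$$

### B.3 Proof of Lemma 7

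Put $\zeta=\kappa^2/n^2$. Then $\gamma\le\zeta\le\kappa$ and $2k\delta\sqrt\Lambda\le\zeta$.

**The test.** Each round of $\sigma^\circ$ receives public scores $\omega_1,\dots,\omega_n$ and $\chi$. For a round played from $h$ before the tail, with lottery outcome $z$ and joint action $a$, let
$$\omega_i=(\Pi_iW_i)(h,z,a_i),\qquad\chi=2\delta\sum_i\mathbb E\big[\,|W_i(h')-\phi_i(h)|\ \big|\ h,z,a\big].$$
Nature changes the conditional mean of $W_i(h')$ by at most $\chi$, and $\chi\le2n\delta\le\kappa$. In a tail round at $s$, let $\chi=0$, and let $\omega_i$ be the probability, given $a_i$, that the joint action falls outside $E(s)$.

An *alarm* rings after the first round in which one of the following occurs.

- (A1) Someone plays an action of probability zero.
- (A2) The running sum of some $\omega_i$ exceeds $\kappa$.
- (A3) The running sum of $\chi$ exceeds $\kappa$.
- (A4) The round is played from a history with more than $\Lambda/\zeta$ roots among its prefixes.
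- (A5) A leaf that is not good is reached, or a tail action falls outside $E(s)$.
- (A6) For some $l$, it is round $t_l$, and the tail has not yet visited every state of its set $C$ at least $l$ times.

We choose the deadlines $t_l$ as follows. Fix $l$, and consider the probability that after $t$ obedient rounds none of (A1)–(A5) has occurred and the $l$ visits are incomplete. It decreases to 0 for every $\nu$. It is continuous in $\nu$, and the set of natures is compact in the product topology. By Dini's theorem, some $t_l$ makes it at most $\zeta2^{-l}$ for all $\nu$.

The copy $\sigma'$ follows $\sigma^\circ$ until the alarm. It then blames one player, by a rule given below, and punishes her.

**The alarm is rare.** Suppose everyone obeys, and fix $\nu$. Since $4k\delta\Lambda/\zeta\le1/2$, Lemma 5(2) bounds the expected number of rounds played from $h$ by $2\mu(h)$, unless $h$ triggers (A4). We count only these rounds when bounding (A2) and (A3).

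- Before the tail, the running sum of $\omega_i$ is a martingale with variance at most $2\kappa\gamma$. In the tail its terms are non-negative, with total mean at most $\gamma$. Apply Kolmogorov's and Markov's inequalities at level $\kappa/2$. Then (A2) has probability at most $10n\gamma/\kappa=10\zeta$.
- By (9), the expected sum of $\chi$ is at most $12nk^2\Lambda\delta$. So (A3) has probability at most $2\zeta$.
- By Markov's inequality and Lemma 5(2), (A4) has probability at most $2\zeta$.
- By Lemma 4, Lemma 5(2) and (T3), (A5) has probability at most $3\zeta$.
- (A6) adds at most $\zeta$.

The alarm therefore rings with probability at most $18\zeta$. With (3), this gives $|u_i(\sigma',\nu)-u_i(\sigma,P)|\le21\kappa$.

**Whom to blame.** Under (A1), blame the player concerned. For the other cases we adapt the idea of [2] to an adversarial nature.

For a public history $g$, let $\pi(g)$ be the supremum over $\nu$ of the probability of an alarm under obedience from $g$. Set $\pi=1$ once the alarm has rung.

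Consider a round from $g$ to $g'$. Given the lottery outcome and the joint action, let $\pi_n$ be the largest mean of $\pi(g')$ that nature can induce. For $0\le j<n$, let $\pi_j$ be the average of $\pi_n$ over $a_{j+1},\dots,a_n$ under the prescribed mixed actions. Give player $j$ the factor $\pi_j/\pi_{j-1}$, and give index 0 the factor
$$\frac{\pi_0}{\pi(g)}\cdot\frac{\pi(g')}{\pi_n}.$$
We use the convention $0/0=1$. Once one of these values is zero, all later ones are zero unless (A1) occurs. In a round with (A1), replace all ratios after $\pi_0/\pi(g)$ by 1.

Let $L_j$ be the running product of the factors of index $j$. At an alarm without (A1), the product telescopes to $\prod_{j=0}^nL_j=1/\pi(\bar s)\ge1/(25\zeta)$. Blame a player $j\ge1$ with the largest $L_j$.

Suppose that only player $i$ deviates. Then each $L_j$ with $j\notin\{0,i\}$ is a non-negative supermartingale starting at 1, and so is $\prod_{l\ne i}L_l$. To check this, condition on the lottery and on $a_i$. Average over the next state, then over the other actions in decreasing order of index, and finally over the lottery.

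If $j\ne i$ is blamed, then $L_j\prod_{l\ne i}L_l\ge1/(25\zeta)$. So one of these $n$ supermartingales has reached $1/(5\sqrt\zeta)$. By Ville's maximal inequality,
$$\Pr(\text{someone other than }i\text{ is blamed})\le5n\sqrt\zeta=5\kappa. \tag{13}$$

**Deviations.** Fix a deviation of $i$ and a $\delta$-nature. Call a round *self-triggered* if her action has probability zero or takes the running sum of $\omega_i$ above $\kappa$. This is determined by the past, the lottery and her own action, and it makes the alarm certain.

Define an account $V$, equal to $W_i$ of the virtual history before the tail and to $M_i(\text{leaf})$ in the tail. Freeze it at the alarm, with two modifications in that last round.

- In a self-triggered round, its final value is $\mathbb E[W_i(h')\mid h,z]$, or $M_i(\text{leaf})$ in the tail.
- In any other tail round whose joint action is outside $E(s)$, add 1.

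Subtract from $V$ the running sum of $\omega_i+\chi$ over the rounds that are not self-triggered. By the definitions of $W$, $\omega_i$ and $\chi$, the result is a supermartingale. The subtracted sum never exceeds $3\kappa$. The account is bounded and eventually constant, so its final value $V^*$ satisfies
$$\mathbb EV^*\le\bar u_i^0(\sigma)+3\kappa .$$

It remains to compare her payoff with $V^*$. Let $s'$ be the state reached when the alarm rings.

- If no alarm rings, the deadlines force the recurring set to be $C$. By (T2), $X_i\le V^*+\gamma$.
- If the last round is not self-triggered, then $v_i(s')\le V^*+\kappa$. Before the tail this follows from (M1) and Lemma 5(3). In the tail it follows from (T2), or from $V^*\ge1$.
- If the last round is self-triggered, the conditional mean of $v_i(s')$ is at most $D_i+2\delta\le V^*+\kappa+2\delta$. Before the tail this uses (M2), (M3) and Lemma 5(3). In the tail, $D_i$ does not depend on $a_i$, so (T3) and $\gamma<1$ force $D_i\le M_i(\text{leaf})+\gamma$.

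When she is blamed, punishment holds her to $v_i(s')+3k\delta+\gamma$. Combining these bounds with (13) gives
$$\bar u_i^\delta(\sigma')\le\bar u_i^0(\sigma)+3\kappa+\kappa+5k\delta+\gamma+5\kappa\le\bar u_i^0(\sigma)+11\kappa .$$
Hence $\sigma'$ is a $(25\kappa,\delta)$-copy of $\sigma$. ∎
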